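# The Worst-Case Utility Cost of Probability Bounds in Network Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the network response problem of Goldberg, Leyffer and Safro, nodes are shut down so that the infection probability of each open node is within its threshold, and the utility of the remaining edges is maximized. Their quadratic formulation uses Hunter's bound in order to remain valid for dependent infections. We determine the worst-case factor of utility that such protection costs when the infection events are in fact independent and the thresholds are at most $T<1$. For their formulation the factor is $\Theta((1-T)^{-2})$, is at least 6 for every $T>0$, and equals that of the union bound. We then consider rules that select about $cd^2$ pairs among the $d$ neighbors of a node, using only its probabilities and threshold, and that use joint probabilities only within cliques of selected pairs. With $\lambda=\ln\frac1{1-T}$, the best factor is $\Theta((1-T)^{-2})$ for $c<1/4$ and $\Theta(1+\lambda^2)$ for $1/4\le c<1/2$. The latter is attained by an explicit quadratic formulation. With all joint probabilities of order at most $k\ge2$, the best factor is $\Theta(1+\lambda^2/k^2)$. As $k\to\infty$ it is $(1+o(1))\max\{1,2\lambda/k\}^2$, and for fixed $T$ it is $1+(2+o(1))\ln k/k$.

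Keywords: Network optimization, probability bounds, limited independence, nonlinear integer programming, worst-case analysis.

AMS-MSC: 90C10, 90C35, 90C15, 60E15.

## 1 Introduction and Background

An operator who responds to an infection in a network seldom knows the joint distribution of the transmissions that threaten a node. Goldberg, Leyffer and Safro [7] give two models for this decision. The first assumes independent transmissions. The second replaces the infection probability by Hunter's upper bound, which is valid under any dependence and needs one joint probability for each edge of a spanning tree on the node's neighbors. On an example network with independent transmissions, they report that the second model gives up at most 13% of the optimal utility, against at most 21% for the union bound [7, Appendix D].

We study this comparison in the worst case, and ask how much any other valid bound could gain. The *loss* of a formulation is the largest ratio between the optimum under independence and the optimum of the formulation, when the joint probabilities supplied to it are products of the marginals. It is the price of guarding against dependence when the data show none. For correlated data the corresponding ratio is unbounded at every fixed order (Appendix C).

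Let all thresholds be at most $T\in(0,1)$, and write throughout
$$\delta=1-T,\qquad \lambda=\ln(1/\delta).$$
Table 1 summarizes the results. They concern arbitrary nonnegative utilities and transmission probabilities that need not be symmetric.

**Table 1:** The smallest achievable loss. Local rules and their density are defined in Section 3.1; density $c$ means about $cd^2$ pairs at a node of degree $d$. Constants in $\Theta(\cdot)$ are absolute, and $\eta>0$ is fixed.

| Data used at a node | Loss | Propositions |
|---|---|---|
| Hunter's tree, or any local rule of density below $1/4$ | $\Theta(\delta^{-2})$ | 4, 5 |
| Best local rule of density at most $c$, for $1/4\le c<1/2$ | $\Theta(1+\lambda^2)$ | 6, 7 |
| All intersections of at most $k\ge2$ events | $\Theta(1+\lambda^2/k^2)$ | 9 |
| The same, as $k\to\infty$ | $(1+o(1))\max\{1,2\lambda/k\}^2$ | 9 |
| The same, as $k\to\infty$ with $\lambda\le(\frac12-\eta)k$ | $1+(2+o(1))\ln k/k$ | 9 |

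Thus the formulation of [7] has a guarantee that does not depend on the size of the network. No local choice of a sparse bound improves this guarantee by more than a constant factor. Replacing the tree by a complete bipartite graph improves it exponentially in $\lambda$, and that is optimal, up to a constant, for second-order data.

### 1.1 Bounds on the Probability of a Union

Hailperin [8] expressed the best bound for given intersection probabilities as a linear program. Solving it is $\mathcal{NP}$-hard in general [11]. Tractable alternatives include Hunter's trees [10] and the cherry trees of Bukszár and Prékopa [5]. Ramachandra and Natarajan [14] show that for pairwise independent events Hunter's bound, capped at one, is best possible, and that the capped union bound exceeds it by a factor of at most $4/3$. In contrast, we find that the ratio between the utility losses of first- and second-order data is unbounded as $T\to1$.

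Benjamini, Gurel-Gurevich and Peled [3] show that equiprobable $k$-wise independent events can cover the sample space only if their probabilities sum to at least $k/2$. The Poisson limit of this question is Selberg's model problem in sieve theory [15], for which Brady [4] obtained an asymptotically matching bound. The constant 2 in $2\lambda/k$ comes from this work. Section 4 uses Selberg's lower-bound sieve and Brady's estimate. We prove both in the form needed and claim no novelty for them.

### 1.2 Optimization under Limited Independence

The price of correlations of Agrawal, Ding, Saberi and Ye [1] measures the effect of ignoring dependence in an expected cost. Related ratios have been studied for influence maximization [6] and under pairwise and $k$-wise independence [13, 14]. In those works the dependence affects the objective. Here it affects one constraint per node, and closing a node changes many constraints at once. We are not aware of an earlier worst-case analysis of this utility loss. Our upper bounds use sampling with alteration, as in packing problems [16]. One lower bound adapts Alon's random hypergraphs with large transversal number [2].

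## 2 Preliminary Analysis and Models

We first define the models. We then give one general tool for upper bounds on the loss and one for lower bounds.

### 2.1 Network Response Models

An instance consists of a graph $G=(V,E)$, utilities $W_{ij}\ge0$, and thresholds $T_i\in[0,T]$. For each $i\in V$ and each neighbor $j\in N(i)$, it also gives the probability $q_{ij}\in[0,1)$ of the event $A_{ij}$ that $j$ infects $i$ if both are open. The utility $u(X)$ of an open set $X\subseteq V$ is the total utility of the edges inside $X$.

A *model* specifies which subsets of $N(i)$ are *accepted* at each node $i$. A set $X$ is feasible if $N(i)\cap X$ is accepted at every $i\in X$. When $i$ is fixed we write $q_j$ and $A_j$ for $q_{ij}$ and $A_{ij}$, and put
$$q(S)=\sum_{j\in S}q_j,\qquad h(S)=\prod_{j\in S}(1-q_j).$$

The independent model $\mathsf I$, formulation (3) of [7], accepts $S$ if
$$h(S)\ge1-T_i. \tag{1}$$
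Hunter's model $\mathsf H$, formulation (5) of [7], fixes a maximum spanning tree $\mathcal T_i$ on $N(i)$ for the weights $P(A_j\cap A_l)$. It accepts $S$ if
$$q(S)-\sum_{\{j,l\}\in\mathcal T_i,\ j,l\in S}P(A_j\cap A_l)\le T_i. \tag{2}$$
The left-hand side bounds $P(\bigcup_{j\in S}A_j)$ whenever the subtracted pairs form a forest, because a nonempty forest has more vertices than edges.

Except in Appendix C, the intersection probabilities supplied to a model are products of the $q_j$. The *order-$k$ model* $\mathsf R_k$ accepts $S$ if $P(\bigcup_{j\in S}A_j)\le T_i$ for every $k$-wise independent distribution of $(A_j)_{j\in N(i)}$ with the given marginals. All these distributions have the same data up to order $k$. Hence every formulation that is valid under arbitrary dependence, and that uses only those data, has its feasible sets among those of $\mathsf R_k$. This holds regardless of its size or computational cost.

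Since $T_i<1$, the model $\mathsf R_1$ accepts $S$ exactly when $q(S)\le T_i$, which is the union bound. The feasible regions satisfy
$$\mathsf R_1\subseteq\mathsf H\subseteq\mathsf R_2\subseteq\mathsf R_3\subseteq\dots\subseteq\mathsf I.$$

**Definition 1.** The *loss* $\rho_{\mathsf M}(T)$ of a model $\mathsf M$ is the supremum of $\mathrm{OPT}(\mathsf I)/\mathrm{OPT}(\mathsf M)$ over instances with $\mathrm{OPT}(\mathsf I)>0$. We write $\rho_k$ for the loss of $\mathsf R_k$.

### 2.2 Thinning a Feasible Solution

Call $S\subseteq N(i)$ *clean* if all its subsets are accepted at $i$. Let $X^*$ be optimal for $\mathsf I$, and let $s\in(0,1]$. For adjacent $i,j\in X^*$, let $Q=(N(i)\cap X^*)\setminus\{j\}$, and let $S'$ contain each element of $Q$ independently with probability $s$.

**Lemma 1.** *Suppose that for every such ordered pair $(i,j)$, the set $\{j\}\cup S'$ is clean at $i$ in $\mathsf M$ with probability at least $\gamma$. Then $\mathrm{OPT}(\mathsf M)\ge s^2\gamma^2\,\mathrm{OPT}(\mathsf I)$.*

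*Proof.* Let $Y$ contain each node of $X^*$ independently with probability $s$. Let $X$ consist of the nodes $i\in Y$ for which $N(i)\cap Y$ is clean. Then $X$ is feasible, since $N(i)\cap X\subseteq N(i)\cap Y$.

Fix an edge $\{i,j\}$ inside $X^*$ and condition on $i,j\in Y$. The events $i\in X$ and $j\in X$ each have probability at least $\gamma$, and both are decreasing in the remaining choices. By Harris's inequality [9], decreasing events in a product space are nonnegatively correlated. So the edge lies in $X$ with unconditional probability at least $s^2\gamma^2$. Taking the expectation of $u(X)$ proves the claim. $\square$

When applying the lemma we put $\theta=1-h(Q)$ and $\Lambda=-\ln h(Q)$. Feasibility of $X^*$ gives
$$\delta\le1-T_i\le(1-q_j)(1-\theta),\qquad \theta\le T_i,\qquad q(Q)\le\Lambda\le\frac{\lambda}{T}\,\theta\le\lambda. \tag{3}$$
The bound on $\Lambda$ holds because $-\ln(1-\theta)/\theta$ is increasing.

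### 2.3 Instances with Tight Thresholds

**Lemma 2.** *Let $|V|=N$, and for each $i\in V$ let $S_i\subseteq V\setminus\{i\}$ have $k+1$ elements. Let $\alpha$ be the largest size of a subset of $V$ that contains none of the sets $\{i\}\cup S_i$. Then $\rho_k(T)\ge\binom N2/\binom\alpha2$ for every $T\in(0,1)$.*

*Proof.* Take the complete graph with unit utilities and thresholds $T$. Let $q_{ij}=1-\delta^{1/(k+1)}$ for $j\in S_i$, and $q_{ij}=0$ otherwise. Opening every node satisfies (1) with equality.

In the product distribution of the $k+1$ events at $i$, subtract $\xi(-1)^{|z|}$ from the probability of each outcome $z\in\{0,1\}^{k+1}$, where $\xi>0$ is small. This preserves the distribution of every $k$ events and raises the union probability to $T+\xi$. So no set feasible for $\mathsf R_k$ contains $\{i\}\cup S_i$. $\square$

**Example 1.** For $k=1$, let $V=\mathbb Z_4$ and $S_i=\{i+1,i+2\}$. Every triple has the form $\{i\}\cup S_i$, so $\alpha=2$ and $\rho_1(T)\ge6$.

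**Example 2.** For $k=2$, let $V=\mathbb Z_7$ and $S_i=\{i+2,i+3,i+4\}$. The sets $\{i\}\cup S_i$ are the complements of the lines of the Fano plane. Any two points lie on a line, so $\alpha\le4$ and $\rho_2(T)\ge7/2$.

## 3 Bounds That Use Selected Pairs

Hunter's model uses $d-1$ pairs at a node of degree $d$. We now determine what can be gained from more pairs.

### 3.1 Sparse Rules

The neighbors of each node are listed in an order that is part of the instance.

**Definition 2.** A *local rule* maps a threshold $T_i$ and a list $(q_1,\dots,q_d)$ to a graph $\Gamma$ on the $d$ positions. Its model accepts $S$ if $P(\bigcup_{j\in S}A_j)\le T_i$ for every distribution with the given marginals in which the events of each clique of $\Gamma$ are mutually independent. Its *density* is $\liminf_{d\to\infty}e(d)/d^2$, where $e(d)$ is the largest number of edges it outputs on a list of length $d$.

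This model accepts every set that a valid bound can certify from intersection probabilities of cliques of $\Gamma$, of any order. Trees and cherry trees have density zero.

**Lemma 3.** *Let $S_1,S_2\subseteq N(i)$ be disjoint, with no edge of $\Gamma$ between them. If the model of the rule accepts a superset of $S_1\cup S_2$, then*
$$(1-h(S_1))+(1-h(S_2))\le T_i.$$

*Proof.* Couple the indicators of $\bigcup_{j\in S_1}A_j$ and $\bigcup_{j\in S_2}A_j$ so that they overlap as little as possible. Draw each of the two blocks of events from its product distribution, conditioned on its indicator. Draw all other events independently.

A clique misses $S_1$ or misses $S_2$, so its events are independent. The union over $S_1\cup S_2$ has probability $\min\{1,2-h(S_1)-h(S_2)\}$, and $T_i<1$. $\square$

**Proposition 4.** *The loss of every local rule of density less than $1/4$ lies between $\delta^{-2}$ and $16\delta^{-2}$.*

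*Proof.* For the upper bound, note that $S$ is clean whenever $q(S)\le T_i$. By (3), $1-q_j\ge(1-T_i)e^\Lambda$, and so
$$T_i-q_j\ge(1-T_i)(e^\Lambda-1)\ge\delta\Lambda.$$
Hence $\{j\}\cup S'$ is clean if $q(S')\le\delta\Lambda$. For $s=\delta/2$ we have $\mathbb E\,q(S')\le\delta\Lambda/2$. By Markov's inequality, Lemma 1 applies with $\gamma=1/2$.

For the lower bound, fix $n\ge2$ and let $m=2n-2$. Choose $\varepsilon>0$ so small that the number $\beta$ defined by $(1-\beta)(1-\varepsilon)^m=\delta$ exceeds $\varepsilon$, and that for each $\ell\in\{0,\dots,m\}$,
$$1-(1-\varepsilon)^\ell\le\delta\left((1-\varepsilon)^{-m}-1\right)\quad\text{implies}\quad \ell\le\delta m. \tag{4}$$
This is possible because the two sides of the first inequality, divided by $\varepsilon$, tend to $\ell$ and $\delta m$.

Apply the rule to the threshold $T$ and a list with $\lfloor d/2\rfloor$ entries $\beta$ and $\lceil d/2\rceil$ entries $\varepsilon$. For a suitable large $d$, its graph has fewer than $\lfloor d/2\rfloor(\lceil d/2\rceil-m)$ edges. So some $\beta$-position is nonadjacent to at least $m$ of the $\varepsilon$-positions. Fix this position and $m$ such $\varepsilon$-positions.

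Build a network with $n$ hubs, each owning $n$ clients. A client is adjacent to all hubs, to the other clients of its own hub, and to $d-m-1$ private dummy nodes. Every client has the list above, arranged as follows:

- Its own hub occupies the fixed $\beta$-position.
- The other $n-1$ hubs and its $n-1$ fellow clients occupy the fixed $\varepsilon$-positions.
- Its dummies occupy the remaining positions.

All probabilities of infecting a hub or a dummy are zero. The edge from a client to its own hub has utility 1, and all other edges have utility 0. All thresholds equal $T$. Opening all hubs and clients is feasible for $\mathsf I$ and has utility $n^2$.

Consider a set of positive utility that is feasible for the rule. Let $a$ be its number of open hubs, and let $b\ge1$ be the largest number of open clients of an open hub. Apply Lemma 3 at one of these $b$ clients. Let $S_1$ consist of its hub, and let $S_2$ consist of the other open hubs and its open fellow clients. Then
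$$1-(1-\varepsilon)^{a+b-2}\le T-\beta=\delta\left((1-\varepsilon)^{-m}-1\right).$$
By (4), $a+b\le2+2\delta(n-1)$. The utility is therefore at most $ab\le(1+\delta(n-1))^2$. Letting $n\to\infty$ proves the claim. $\square$

### 3.2 Hunter's Formulation

**Proposition 5.** *For every $T\in(0,1)$,*
$$\max\{6,\delta^{-2}\}\le\rho_{\mathsf H}(T)=\rho_1(T)\le16\delta^{-2}.$$

*Proof.* The bounds on $\rho_1$ follow from Example 1 and from Proposition 4 for the rule that outputs no edges. Also $\rho_{\mathsf H}\le\rho_1$, since $\mathsf R_1\subseteq\mathsf H$.

For the reverse inequality, add to any instance a node $v$, joined to every node by an edge of utility zero. Set $q_{vi}=0$ and $q_{iv}=q^*$, where $q^*<1$ exceeds $T$ and all other probabilities. Neither $\mathsf I$ nor $\mathsf H$ can open $v$ together with another node. In particular, $\mathrm{OPT}(\mathsf I)$ is unchanged.

Every edge of positive weight in $\mathcal T_i$ contains $v$. Otherwise we could delete it and join its separated endpoint to $v$, obtaining a heavier tree. With $v$ closed, (2) is therefore the union bound. So $\mathrm{OPT}(\mathsf H)$ in the new instance equals $\mathrm{OPT}(\mathsf R_1)$ in the old one. $\square$

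### 3.3 A Bipartite Formulation

Let $N^+=\{j\in N(i)\mid q_j>1/2\}$ and $N^-=N(i)\setminus N^+$. The model $\mathsf B$ imposes, at each open node $i$, the following constraints on the characteristic vector $x$ of the open set:
$$\sum_{j\in N^+}x_j\le1,\qquad \sum_{j\in N(i)}q_jx_j-\sum_{j\in N^+,\ l\in N^-}P(A_j\cap A_l)\,x_jx_l\le T_i. \tag{5}$$
The first constraint makes the active pairs a star, so (5) is valid under any dependence. As in [7], the constraints can be switched off at closed nodes by a large constant and then linearized. At most $d^2/4$ pairs are used.

**Proposition 6.** *For every $T\in(0,1)$,*
$$\max\{7/2,(\lambda/T)^2\}\le\rho_2(T)\le\rho_{\mathsf B}(T)\le64(\lambda/T)^2.$$

*Proof.* The middle inequality holds because $\mathsf B\subseteq\mathsf R_2$.

For the upper bound, suppose that $y=q(S')\le\theta/2$. Then $S'\subseteq N^-$, and $S'$ is accepted because $y\le T_i$. For the set $\{j\}\cup S'$, one minus the left-hand side of the second constraint of (5) equals
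$$(1-q_j)(1-y)\ \text{ if } j\in N^+,\qquad 1-q_j-y\ \text{ if } j\in N^-.$$
In both cases this is at least $(1-q_j)(1-2y)\ge(1-q_j)(1-\theta)\ge1-T_i$. The same argument applies to every subset of $S'$, so $\{j\}\cup S'$ is clean. For $s=T/(4\lambda)$, (3) gives $\mathbb E\,q(S')\le\theta/4$. Lemma 1 therefore applies with $\gamma=1/2$.

For the lower bound, define the *uniform instance* as the complete graph on $N+1$ nodes with unit utilities, thresholds $T$, and all probabilities equal to $q=1-\delta^{1/N}$. All nodes can be open in $\mathsf I$, and $Nq\to\lambda$ as $N\to\infty$.

By [14, Theorem 2.2], the largest union probability of $b\ge1$ pairwise independent events of probability $q$ is $\min\{1,bq-(b-1)q^2\}$. Events for the closed neighbors can be added independently. So in $\mathsf R_2$ an open node has at most
$$\frac{T}{q(1-q)}=\left(\frac T\lambda+o(1)\right)N$$
open neighbors. This gives $\rho_2\ge(\lambda/T)^2$. Example 2 gives the other lower bound. $\square$

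Since $\max\{1,\lambda\}\le\lambda/T\le1+\lambda$, both losses are $\Theta(1+\lambda^2)$. In particular, the density $1/4$ in Proposition 4 is exact. The next proposition shows that no further change of order occurs until almost all pairs are used.

**Proposition 7.** *The loss of every local rule of density less than $1/2$ is at least $\max\{1,\lambda^2/4\}$.*

*Proof.* The loss is at least 1 because every accepted set satisfies (1). Fix $n$, and define $\varepsilon$ by $(1-\varepsilon)^{2n-1}=\delta$. Apply the rule to the threshold $T$ and a list of $d$ entries $\varepsilon$.

For infinitely many $d$, the complement of $\Gamma$ has $\Omega(d^2)$ edges. A graph on $d$ vertices with no $K_{n,n}$ has $O_n(d^{2-1/n})$ edges [12]. So for a suitable $d$ there are two disjoint sets of $n$ positions with no edge of $\Gamma$ between them.

Take a complete graph on $V_1\cup V_2$, where $|V_1|=|V_2|=n$, and give each node $d-2n+1$ private dummies. Each node of $V_1\cup V_2$ has the list above, with its neighbors from $V_1$ in the first set of positions and those from $V_2$ in the second. Dummies cannot be infected. Edges between $V_1$ and $V_2$ have utility 1, all other edges have utility 0, and all thresholds equal $T$. Opening $V_1\cup V_2$ is feasible for $\mathsf I$ and has utility $n^2$.

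Suppose that a set feasible for the rule has $a\ge1$ nodes in $V_1$ and $b$ nodes in $V_2$. Put
$$x=\frac{\lambda(a-1)}{2n-1},\qquad y=\frac{\lambda b}{2n-1}.$$
Lemma 3 at an open node of $V_1$ gives $e^{-x}+e^{-y}\ge1$. If $x>0$, then
$$y\le-\ln(1-e^{-x})\le\frac1{e^x-1}\le\frac1x.$$
Thus $xy\le1$ in all cases, and the utility $ab$ is at most $4n^2/\lambda^2+n$. Letting $n\to\infty$ proves the claim. $\square$

When no single contact uses much of a threshold, the loss can be found exactly.

**Proposition 8.** *Fix $T$, and restrict Definition 1 to instances with $q_{ij}\le\varepsilon T_i$ for all $i,j$. As $\varepsilon\to0$, the losses of $\mathsf R_1$, $\mathsf H$ and $\mathsf R_2$ all tend to $(\lambda/T)^2$.*

*Proof.* The uniform instance satisfies the restriction for large $N$, which gives the lower bound. For the upper bound it suffices to treat $\mathsf R_1$. Let $\eta=\varepsilon^{1/3}$ and $s=(1-\eta)T/\lambda$. By (3), $q(S')$ has mean at most $(1-\eta)T_i$ and variance at most $\varepsilon T_i^2$. By Chebyshev's inequality, $q_j+q(S')>T_i$ has probability at most $\varepsilon/(\eta-\varepsilon)^2=o(1)$. Lemma 1 completes the proof. $\square$

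For example, this limit is about $1.11$ at $T=0.1$ and about $1.92$ at $T=0.5$.

## 4 Bounds of Higher Order

We now allow all intersections of at most $k$ events. Throughout this section, $r=\lfloor(k-1)/2\rfloor$.

**Proposition 9.**

*(a) As $k\to\infty$, uniformly in $T\in(0,1)$,*
$$\rho_k(T)=(1+o(1))\max\{1,2\lambda/k\}^2.$$
*This loss is attained by a valid formulation with one polynomial constraint of degree at most $k$ at each node.*

*(b) Fix $\eta\in(0,1/2)$. As $k\to\infty$, uniformly over $T$ with $\lambda\le(\frac12-\eta)k$,*
$$\rho_k(T)=1+(2+o(1))\frac{\ln k}{k}.$$

*(c) For all $k\ge2$ and $T\in(0,1)$, $\rho_k(T)=\Theta(1+\lambda^2/k^2)$, with absolute constants.*

### 4.1 Lower Bounds

The following lemma restates Brady's estimate [4] in terms of events. A proof is given in Appendix A.

**Lemma 10.** *Fix $k$ and $\mu>(\sqrt r+1)^2$. If $n\to\infty$ and $nq\to\mu$, then for large $n$ there are $n$ events of probability $q$ that are $k$-wise independent and whose union has probability 1.*

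Apply the lemma to the uniform instance with $n=\lceil\mu/q\rceil$ and large $N$. The events of further neighbors can be added independently, so $\mathsf R_k$ rejects every set of at least $n$ neighbors. Hence at most $n$ nodes are open. Since $n/N\to\mu/\lambda$, letting $\mu$ decrease to $(\sqrt r+1)^2$ gives
$$\rho_k(T)\ge\max\left\{1,\frac{\lambda}{(\sqrt r+1)^2}\right\}^2. \tag{6}$$
The denominator is $(1+o(1))k/2$ and is at most $k+1$. This proves the lower bounds in (a) and (c).

For (b), let $k$ be large and let $p=(\ln k-3\ln\ln k)/k$. Choose the sets $S_i$ of Lemma 2 independently and uniformly at random. Fix $C\subseteq V$ of size $\lfloor pN\rfloor$. As $N\to\infty$, each $i\notin C$ has $S_i\cap C=\emptyset$ with probability tending to $(1-p)^{k+1}$. So $V\setminus C$ contains no set $\{i\}\cup S_i$ with probability at most
$$\exp\left(-(1+o(1))N(1-p)^{k+2}\right).$$
There are at most $\exp(Np\ln(e/p))$ choices of $C$. As $k\to\infty$,
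$$(1-p)^{k+2}\sim\frac{\ln^3k}{k},\qquad p\ln(e/p)\sim\frac{\ln^2k}{k}.$$
For large $k$, and then large $N$, some choice of the sets $S_i$ therefore has $\alpha<N-\lfloor pN\rfloor$. Lemma 2 gives, for every $T$,
$$\rho_k(T)\ge(1-p)^{-2}\ge1+\frac{2\ln k-6\ln\ln k}{k}. \tag{7}$$

### 4.2 A Polynomial Formulation

Let $z_l$ be the indicator of $A_l$, and let $Z_S=\sum_{l\in S}z_l$. Put $\psi_l=(q_l-z_l)/(1-q_l)$ and $w_l=q_l/(1-q_l)$. Write $\psi_J$ and $w_J$ for the products over $l\in J$, and define
$$K=\sum_{J\subseteq S,\ |J|\le r}\psi_J,\qquad \kappa=\sum_{J\subseteq S,\ |J|\le r}w_J\ge1.$$
The model $\mathsf P_k$ accepts $S$ if
$$\mathbb E\left[(1-Z_S)K^2\right]\ge(1-T_i)\kappa^2. \tag{8}$$
This is Selberg's lower-bound sieve [15] with its normalization multiplied out.

The integrand equals $\kappa^2$ when $Z_S=0$ and is nonpositive otherwise. So (8) implies $P(Z_S=0)\ge1-T_i$ under any dependence. The integrand has degree at most $2r+1\le k$ in $z$, so it uses only data of order $k$, and $\mathsf P_k\subseteq\mathsf R_k$. Replacing $z_l,\psi_l,w_l$ by $x_lz_l,x_l\psi_l,x_lw_l$ and summing over $N(i)$ turns (8) into one polynomial constraint of degree at most $k$ in $x$.

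In the rest of this section, probabilities involving $Z_S$ refer to independent events.

**Lemma 11.** *Suppose that $D\ge0$ satisfies*
$$1-T_i\le h(S)e^{-D}\qquad\text{and}\qquad (r+2)P(Z_S>r)\le1-e^{-D}.$$
*Then $S$ is clean in $\mathsf P_k$.*

*Proof.* Both hypotheses pass to subsets, so it suffices to show that $S$ is accepted. Under independence the $\psi_J$ are orthogonal and $\mathbb E\psi_J^2=w_J$. Hence $\mathbb EK^2=\kappa$.

If $z_l=1$, then $\psi_l=-1$. The terms $J$ and $J\cup\{l\}$ of $K$ then cancel, leaving only those with $|J|=r$ and $l\notin J$. Therefore
$$\mathbb E[Z_SK^2]=\sum_{l\in S}q_l\sum_{|J|=r,\ l\notin J}w_J\le(r+1)\sum_{|J|=r+1}w_J.$$
Also $P(Z_S=a)=h(S)\sum_{|J|=a}w_J$ for each $a$. It follows that
$$\frac{\mathbb E[(1-Z_S)K^2]}{\kappa^2}\ge h(S)\,\frac{P(Z_S\le r)-(r+1)P(Z_S=r+1)}{P(Z_S\le r)^2}.$$
The numerator on the right is at least $1-(r+2)P(Z_S>r)\ge e^{-D}$, and the denominator is at most 1. This proves (8). $\square$

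### 4.3 Upper Bounds

A threshold may be tight, so the error of the bound must be paid for by closing neighbors. The next lemma bounds the gain from closing them at random, however uneven their probabilities are. Its proof is deferred to Appendix B.

**Lemma 12.** *Let $m\ge1$, and let $t$ be the sum of all but the $m$ largest entries of a finite list of nonnegative numbers. Select each entry independently with probability $p$, and let $D$ be the sum of the selected entries. Then $P(D<t/m^2)\le e^{2-pm}$.*

We also use the inequality $1-e^{-y}\ge\min\{1,y\}/2$ for $y\ge0$, and the following Chernoff bound. A sum of independent Bernoulli variables with mean at most $(1-\varepsilon)m$ is at least $m$ with probability at most $e^{-\varepsilon^2m/2}$.

*Proof of Proposition 9.* The lower bounds are (6) and (7). For the upper bounds we use the notation of Lemma 1, with $S=\{j\}\cup S'$ and $D=q(Q\setminus S')$. Feasibility of $X^*$ gives
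$$1-T_i\le h(S)\,h(Q\setminus S')\le h(S)e^{-D}. \tag{9}$$
For a given $m$, let the *head* consist of the $m$ elements of $Q$ with largest $q_l$, or all of $Q$ if $|Q|<m$. Let $t$ be the sum of $q_l$ over the rest of $Q$.

*(a)* Let $m=r-1$, $\varepsilon=m^{-1/3}$ and $s=(1-\varepsilon)\min\{1,m/\lambda\}$. For a fixed $S'$ put $f(S')=P(Z_{S'}\ge m)$.

If $Z_S>r$, then at least $m+1$ events of $S'$ occur. One of them lies outside the head, and at least $m$ others occur with it. Summing over the choice of that event gives
$$P(Z_S>r)\le\min\{1,t\}\,f(S').$$
If $D\ge t/m^2$, then $1-e^{-D}\ge\min\{1,t\}/(2m^2)$. By (9) and Lemma 11, $S$ is therefore clean in $\mathsf P_k$ whenever
$$D\ge t/m^2\qquad\text{and}\qquad f(S')\le\frac1{2m^2(r+2)}.$$

Since $1-s\ge\varepsilon$, Lemma 12 shows that the first condition fails with probability at most $e^{2-\varepsilon m}$. The expectation of $f(S')$ is the probability that a sum of independent Bernoulli variables with means $sq_l$, $l\in Q$, is at least $m$. Their total mean is at most $s\lambda\le(1-\varepsilon)m$. By the Chernoff and Markov inequalities, the second condition fails with probability at most $2m^2(r+2)e^{-\varepsilon^2m/2}$.

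Both failure probabilities tend to zero, independently of $T$ and of the instance. Lemma 1 gives
$$\rho_k\le\rho_{\mathsf P_k}\le(1+o(1))s^{-2}=(1+o(1))\max\{1,2\lambda/k\}^2.$$

*(b)* Let $m=k-2$ and $s=1-(\ln m)/m$. By Lemma 12, $D\ge t/m^2$ with probability at least $1-e^2/m$. We show that, for large $k$, this event makes $S$ clean in $\mathsf R_k$.

Suppose first that $t>1/(2m^2)$. Then $1-e^{-D}\ge1/(4m^4)$. For large $k$ we have $q(Q)\le\lambda\le(1-\eta)r$, and so
$$(r+2)P(Z_S>r)\le(r+2)P(Z_Q\ge r)\le(r+2)e^{-\eta^2r/2}\le\frac1{4m^4}.$$
Lemma 11 applies.

Suppose next that $t\le1/(2m^2)$. Then $1-e^{-D}\ge t/(2m^2)\ge t^2$. Write any subset of $S$ as $S_1\cup S_2$, where $S_1$ is its part within the head and $\{j\}$, and $S_2$ is the remainder. The polynomial
$$(1-Z_{S_2})\prod_{l\in S_1}(1-z_l)$$
has degree at most $m+2=k$, and it is at most the indicator of $Z_{S_1\cup S_2}=0$. Put $y=q(S_2)\le t$, and note that $h(S_2)\le1/(1+y)$. Under every $k$-wise independent distribution, the expectation of the polynomial is
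$$h(S_1)(1-y)\ge h(S_1)h(S_2)(1-y^2)\ge h(S)e^{-D}\ge1-T_i.$$
So the subset is accepted, and $S$ is clean.

Lemma 1 now gives
$$\rho_k\le\left(1-\frac{\ln m}m\right)^{-2}\left(1-\frac{e^2}m\right)^{-2}=1+\frac{2\ln k+O(1)}k.$$

*(c)* For $k$ above an absolute constant, the upper bound follows from (a). For the remaining $k\ge2$, Proposition 6 gives $\rho_k\le\rho_2\le64(1+\lambda)^2$. $\square$

## 5 Conclusion

On independent data, the formulation of [7] retains at least a $(1-T)^2/16$ fraction of the optimal utility, and this is tight up to a constant. Its worst-case loss is the same as that of the union bound. Among local rules, the order of the best loss changes at exactly two densities. At $1/4$ it drops from $(1-T)^{-2}$ to $1+\lambda^2$, and at $1/2$ the complete graph recovers the independent model.

These separations concern thresholds near one. For a fixed threshold the losses are constants, and raising the order $k$ reduces the worst-case excess only at the rate $2\ln k/k$.

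The exact constants in Propositions 5 and 6 remain open. For instance, as $T\to0$ we have shown only that $6\le\rho_{\mathsf H}(T)\le16+o(1)$. Our examples also choose utilities and transmission probabilities separately. The loss may be smaller when the two are tied together, as they are in the experiments of [7].

## A Proof of Lemma 10

It suffices to treat $k=2r+2$ and $n>k$. Let $Z$ be binomial with parameters $n$ and $q$. We show that some random variable on $\{1,\dots,n\}$ has the same first $k$ moments as $Z$. Let the events that occur form a uniformly random set of that random size. Then some event always occurs, and any $a\le k$ given events all occur with probability $\mathbb E\binom Za/\binom na=q^a$, as required.

We must show that $(\mathbb EZ,\dots,\mathbb EZ^k)$ lies in the cyclic polytope spanned by the points $(a,\dots,a^k)$, $1\le a\le n$. By Gale's evenness condition [17, Theorem 0.7], each facet inequality of this polytope reads $\mathbb Ef(Z)\ge0$ for a polynomial of one of the forms
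$$f(z)=\prod_{l=1}^{r+1}(z-a_l)(z-a_l-1),\qquad f(z)=(z-1)(n-z)\prod_{l=1}^{r}(z-a_l)(z-a_l-1),$$
where the $a_l$ are integers. The first form is nonnegative on all integers. For the second, it suffices to show that the quadratic form
$$g\mapsto\mathbb E\left[(Z-1)(1-Z/n)\,g(Z)\,g(Z-1)\right]$$
is positive definite on the polynomials of degree at most $r$. This space has fixed dimension, and the moments of $Z$ converge to those of a Poisson variable $Y$ of mean $\mu$. So it suffices to prove positive definiteness of the limit
$$\Phi(g)=\mathbb E[(Y-1)g(Y)g(Y-1)].$$

Let $\langle f,g\rangle=\mathbb E[f(Y)g(Y)]$, and let $(Lg)(z)=g(z+1)$. The identity $\mathbb E[Yf(Y)]=\mu\,\mathbb Ef(Y+1)$ gives
$$\Phi(g)=\mu\langle Lg,g\rangle-\langle g,L^{-1}g\rangle.$$
The orthonormal Charlier polynomials satisfy $(L-I)c_0=0$ and $(L-I)c_a=\sqrt{a/\mu}\,c_{a-1}$. On polynomials of degree at most $r$ we therefore have $\|L-I\|\le\sigma=\sqrt{r/\mu}<1$ and $\|L^{-1}\|\le1/(1-\sigma)$. Hence
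$$\Phi(g)\ge\left(\mu(1-\sigma)-\frac1{1-\sigma}\right)\|g\|^2.$$
The coefficient is positive because $\mu(1-\sigma)^2=(\sqrt\mu-\sqrt r)^2>1$. $\square$

## B Proof of Lemma 12

We may assume that $t>0$. Let the entries be $a_1\ge a_2\ge\cdots$, and put $\tau=t/m^2$ and $\phi(y)=1-e^{-y/\tau}$. Then
$$P(D<\tau)\le e\,\mathbb Ee^{-D/\tau}=e\prod_l(1-p\phi(a_l))\le\exp\Big(1-p\sum_l\phi(a_l)\Big).$$
If $a_m\ge t/m$, the first $m$ terms of the sum contribute at least $m\phi(t/m)$. Otherwise $a_l<t/m$ for all $l>m$, and concavity gives $\phi(a_l)\ge(ma_l/t)\phi(t/m)$. These terms then contribute at least $m\phi(t/m)$. In either case the sum is at least $m(1-e^{-m})\ge m-1$, which proves the claim. $\square$

## C Correlated Data

The restriction to product data is needed for guarantees that do not depend on the size of the network. Take the complete graph on $N+1\ge k+2$ nodes with unit utilities. At each node, with probability $T$ the indicators of the $N$ events are independent fair bits, and otherwise all are zero. Set $T_i=T(1-2^{-N})$. Under this distribution all nodes can be open.

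If a node has $k+1$ open neighbors, condition their $k+1$ fair bits to have an odd sum. This preserves all data of order $k$ and raises the infection probability to $T>T_i$. So every valid formulation of order $k$ opens at most $k+1$ nodes, and loses a factor of at least $N(N+1)/(k(k+1))$.
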